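# Exactly Fair $k$-Center Clustering in Doubling Metrics: A $(1+\varepsilon)$ Approximation with an Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In fair $k$-center clustering, points carry possibly overlapping colors, and the share of every color in every cluster must lie in a prescribed interval. For $n$ points of doubling dimension $D$, Ceccarello, Pietracaprina and Pucci obtained a $(3+\varepsilon)$ approximation with an additive fairness violation, in linear time for fixed parameters. We obtain a $(1+\varepsilon)$ approximation with no violation in the sequential, streaming and MapReduce settings. For a fixed number of colors, the sequential algorithm spends time $(2/\varepsilon)^{O(Dk)}\,\mathrm{polylog}\,n$ beyond two phases that are linear in $n$. Under the Exponential Time Hypothesis, we prove that this exponent is optimal simultaneously in $k$, $D$ and $\varepsilon$, even for two colors and additive violation $n^{0.99}$.

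## 1 INTRODUCTION

The $k$-center problem asks for $k$ centers and an assignment of the input points to them that minimizes the longest assignment distance. When the points describe people, one may also require that each protected group be properly represented in each cluster. This requirement was introduced by Chierichetti et al. [7], and later extended to arbitrary ranges and overlapping groups [3, 4].

Ceccarello, Pietracaprina and Pucci [5] showed that the problem can be solved on a small coreset when the data has low doubling dimension. Their main theorem gives ratio $3+\varepsilon$ and additive violation $4\Delta+3$, where $\Delta$ is the largest number of colors of a point. The time is linear in $n$ when $k$, $\varepsilon$, the dimension and the number of colors are fixed. We remove both losses while keeping linear time in the same regime, and we determine how the time must depend on the parameters.

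### 1.1 Our contribution

Let $\Gamma$ be the set of colors, let $m\le 2^{|\Gamma|}$ be the number of color combinations in the input, and let $\tau=(56/\varepsilon)^D$. We prove the following.

- A $(1+\varepsilon)$ approximation with **no violation** can be computed in time $O(nk\tau)+(2/\varepsilon)^{O(Dk)}\,\mathrm{polylog}\,n$, for fixed $|\Gamma|$ and fairness bounds of $O(\log n)$ bits. If the bounds have constant denominators, the exponent can be made polynomial in $|\Gamma|$, even for overlapping colors (Theorem 4.6).
- The same guarantee is attainable in two streaming passes, with memory independent of the aspect ratio (Theorem 5.1), and in three MapReduce rounds (Theorem 6.1).
- Under the Exponential Time Hypothesis (ETH), there is an absolute constant $\gamma>0$ such that time $(2/\varepsilon)^{\gamma Dk}n^{O(1)}$ is impossible for every $D\ge11$ and $\varepsilon\in(0,1)$. This holds even for two disjoint colors and violation $n^{1-\delta}$ (Theorem 7.4). Approximation schemes with time $2^{o(k)}n^{O(1)}$ are impossible already in the Euclidean plane (Theorem 7.5).
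- Ratio $2+\varepsilon$ with violation $4\Delta+3$ can be reached in time subexponential in $k$ (Theorem 7.6). Hence, under ETH and with this violation, $2$ is the exact threshold for subexponential algorithms.

Unlike the algorithm of [5], ours takes time exponential in $k$, which Theorem 7.4 shows to be necessary for any ratio below $2$. The constants in the bases of our coreset sizes are also larger than those of [5]. We report no experiments.

**Structure of the paper.** Sections 2 and 3 cover earlier work and definitions. Sections 4, 5 and 6 treat the three computational settings, and Section 7 contains the lower bounds. Two proofs appear in the appendix.

## 2 RELATED WORK

In polynomial time, ratio $3$ is attainable with an additive violation, both for disjoint colors [4] and for overlapping ones [3] (see the remark on this ratio in [5]). The streaming algorithm of [5] needs bounds on the extreme pairwise distances, and its memory grows with the logarithm of their ratio. Its MapReduce counterpart takes five rounds. Wu et al. [17] give a distributed $(3+\varepsilon)$ approximation with violation $1$.

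Three parameterized results are closest to ours. Goyal and Jaiswal [10] obtain exact fairness in general metrics with ratio $2$, in time $(km)^{O(km)}n^{O(1)}$. Wu et al. [18] obtain ratio $1+\varepsilon$ in bounded doubling dimension, with an additive violation. Kar, Roy and Sahu [16] obtain subexponential time in $\mathbb R^d$, with centers anywhere in space, by relaxing fairness multiplicatively. The table shows the dependence on $k$ when the other parameters are fixed.

| | ratio | violation | colors | dependence on $k$ |
|---|---|---|---|---|
| [5] | $3+\varepsilon$ | $4\Delta+3$ | overlapping | polynomial |
| [10] | $2$ | none | overlapping | $k^{O(k)}$ |
| [18] | $1+\varepsilon$ | $1$ | disjoint | $k^{O(k)}$ |
| [16], in $\mathbb R^d$ | $1+\varepsilon$ | multiplicative | disjoint | $k^{O(k^{1-1/d})}$ |
| this paper | $1+\varepsilon$ | none | overlapping | $2^{O(k)}$, optimal under ETH |

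We reuse several known ideas:

- The three-step outline and the sequential coreset come from [5].
- The mixed-integer formulation in Lemma 4.3 is due to Bandyapadhyay, Fomin and Simonov [1]. We solve it with the recent algorithm of [19].
- Our alternative dynamic program adapts the halving technique of [13, 14]. We count its states in the $\ell_1$ norm, which keeps $k$ out of the base of the exponential.
- Our first streaming pass is a variant of the doubling algorithm of Charikar et al. [6].
- Paths that transmit a choice of centers, used in Appendix A, are standard in planar hardness proofs [8].
- Appendix B uses ring separators as in [11]. Subexponential schemes for unconstrained Euclidean $k$-center appear in [2].

## 3 PRELIMINARIES

The input is a set $S$ of $n$ points with a metric $d$. Several points may share a location. Write $B(p,r)=\{x\in S:d(p,x)\le r\}$. Throughout, $D\ge1$ is an upper bound on the doubling dimension: every ball $B(p,r)$ is covered by at most $2^D$ balls of radius $r/2$ centered in $S$.

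Each point $x$ has a color combination $col(x)\subseteq\Gamma$. For each $\ell\in\Gamma$ we are given fractions $0\le\beta_\ell\le\alpha_\ell\le1$ with denominators at most $q$. A set $K\subseteq S$ has *violation* $\lambda$ if
$$\beta_\ell|K|-\lambda\le|\{x\in K:\ell\in col(x)\}|\le\alpha_\ell|K|+\lambda\qquad\forall\ell\in\Gamma,$$
and it is *fair* if this holds with $\lambda=0$.

A clustering consists of a set $C\subseteq S$ of at most $k$ centers and a map $\phi:S\to C$. Its radius is $\max_x d(x,\phi(x))$. It is fair (or has violation $\lambda$) if all its clusters are (or do). As in [5], clusters may be empty and a center need not be assigned to itself. Let $OPT$ be the least radius of a fair clustering, and let $OPT_{unf}\le OPT$ be the least radius of any clustering.

FACT 1. *A union of disjoint fair sets is fair.*

Thus a fair clustering exists exactly when $S$ is fair, which we assume.

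The algorithm GMM [9] starts from any point and repeatedly selects a point farthest from those already selected. For $X\subseteq S$, let $\rho(X)$ be the radius with which the first $k$ points selected in $X$ cover $X$. It is $0$ if $X$ has at most $k$ locations.

LEMMA 3.1. *If $k$ balls of radius $r$ cover $X$, then $\rho(X)\le2r$. In particular, $\rho(X)\le 2\,OPT$.*

PROOF. If $\rho(X)>0$, the first $k+1$ selected points are pairwise at distance at least $\rho(X)$, and two of them share a ball. □

LEMMA 3.2. *Let $0<\delta\le 2r$. A subset of a ball of radius $r$ whose pairwise distances exceed $\delta$ has at most $(4r/\delta)^D$ points.*

PROOF. Apply the doubling property $\lceil\log_2(2r/\delta)\rceil$ times. Each resulting ball has radius at most $\delta/2$, so it contains at most one of the points. □

A *weighted set* is a set $X\subseteq S$ with integers $w(t,L)\ge0$, one for each $t\in X$ and color combination $L$. We view it as containing $w(t,L)$ points of combination $L$ at $t$. A clustering of it has centers $C\subseteq X$ and is described by integers $z(t,L,c)\ge0$ with $\sum_c z(t,L,c)=w(t,L)$.

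LEMMA 3.3. *Let the weighted set $X'\subseteq X$ be obtained by moving the weights of each $t\in X$ to a point $f(t)$ with $d(t,f(t))\le\delta$.*

*(a) A fair clustering of $X$ of radius $r$ yields one of $X'$ of radius at most $r+2\delta$.*

*(b) A fair clustering of $X'$ of radius $r$ yields one of $X$ of radius at most $r+\delta$.*

PROOF. For (a), move the centers by $f$ too, and use Fact 1 to merge clusters whose centers coincide. For (b), move each unit of weight back and keep its center. □

### 3.1 Big-data models of computation

A streaming algorithm reads $S$ in the same order in each pass, and is charged for its working memory. A MapReduce algorithm works in parallel rounds, and is charged for the rounds, the local memory of a worker, and the aggregate memory. A memory word holds a point, a distance, a color combination, or an integer of $O(\log(nq))$ bits.

## 4 SEQUENTIAL ALGORITHM

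Fix $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/7$, so that $\tau=(8/\eta)^D$.

**Algorithm 1: Exactly fair $k$-center**

1. Build a weighted coreset $T$ with a proxy map $\pi:S\to T$.
2. Compute a net $X\subseteq T$, a map $f:T\to X$, and a fair clustering $(C,z)$ of $X$, called the *skeleton*.
3. Assign the points of $S$ to $C$ according to $z$.

### 4.1 Step 1: Coreset construction

A *coreset* is a set $T\subseteq S$ with a map $\pi:S\to T$ that fixes $T$ and satisfies $d(x,\pi(x))\le\eta\,OPT$ for all $x$. Its weights are $w(t,L)=|\{x:\pi(x)=t,\ col(x)=L\}|$.

Run GMM for $k$ iterations, stopping earlier if the covering radius becomes $0$. Then continue until the covering radius is at most $\eta\rho(S)/2$. Let $T$ be the selected set, and let $\pi$ map each point to a nearest point of $T$.

LEMMA 4.1. *$T$ is a coreset with $|T|\le k\tau$, and it is built in time $O(n(k\tau+|\Gamma|))$.*

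PROOF. The distance bound follows from Lemma 3.1. If $\rho(S)=0$, then $|T|\le k$. Otherwise the pairwise distances in $T$ exceed $\eta\rho(S)/2$, and $k$ balls of radius $\rho(S)$ cover $T$, so Lemma 3.2 gives $|T|\le k\tau$. Each iteration takes time $O(n)$, and radix sorting by color combination takes time $O(n|\Gamma|)$. □

### 4.2 Step 2: Creating an exactly fair skeleton

Consider, in increasing order, the values $R=d(t,t')$ with $t,t'\in T$ (possibly equal) and $R\ge\rho(T)/2$. For each value do the following.

1. Choose a maximal $X\subseteq T$ whose pairwise distances exceed $\eta R$. Move the weights of each $t\in T$ to a nearest point $f(t)\in X$.
2. For every $C\subseteq X$ with $|C|\le k$, run the *assignment test*: find a fair clustering of $X$ with centers $C$ and radius at most $(1+2\eta)R$, or report that none exists.

Stop at the first success.

Since $\rho(T)\le2R$, Lemma 3.2 gives $|X|\le k\tau$. It also shows that each point of $X$ has at most $\tau$ points of $X$ within distance $(1+2\eta)R\le 2R$. Both bounds are immediate when $R=0$. Hence at most $|T|^2(e\tau)^k$ tests are run.

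Let $U$ be the set of pairs $u=(t,L)$ of positive weight $w_u$ in $X$. Let $A_u$ be the set of centers within distance $(1+2\eta)R$ of $t$. The test fails at once if some $A_u$ is empty. With $b=\max_u|A_u|$, we have
$$|U|\le mk\tau,\qquad b\le\tau.\tag{1}$$

We give two implementations of the test. The first uses the following theorem of [19]: *a mixed-integer linear program with $N$ integer variables can be solved deterministically in time $2^{O(N)}$ times a polynomial in its encoding length.* Using Kannan's algorithm [15] instead would replace the factor $2^{O(km)}$ below by $(km)^{O(km)}$.

LEMMA 4.3. *The assignment test can be run in time $2^{O(km)}(\tau|\Gamma|\log(nq))^{O(1)}$.*

PROOF. Use real variables $z_{u,c}\ge0$ for $c\in A_u$, with $\sum_c z_{u,c}=w_u$. Add at most $km$ integer variables $x_{L,c}=\sum_t z_{(t,L),c}$, and impose
$$\beta_\ell\sum_Lx_{L,c}\le\sum_{L\ni\ell}x_{L,c}\le\alpha_\ell\sum_Lx_{L,c}\qquad\forall c\in C,\ \ell\in\Gamma.$$
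Every clustering sought by the test is feasible for this program. Conversely, fix $x$ in a feasible solution. The constraints on $z$ form feasible transportation problems with integer data, so a flow computation gives an integral $z$. □

The second implementation is self-contained, and it avoids the exponential dependence on $m$. It first cuts each weight into indivisible bundles.

LEMMA 4.4. *Given integers $w\ge0$ and $b\ge1$, one can compute a multiset of powers of two with sum $w$, each power occurring at most $b+1$ times, with the following property. Whenever $w=z_1+\dots+z_b$ with nonnegative integers $z_i$, the multiset can be partitioned into parts with sums $z_1,\dots,z_b$.*

PROOF. If $w\le b+1$, take $w$ ones. Otherwise let $s\in\{b,b+1\}$ have the parity of $w$. Take $s$ ones, together with the doubles of the elements of the multiset for $(w-s)/2$.

Given the $z_i$, subtract one from each odd $z_i$. This uses at most $b\le s$ ones, and an even number of ones remain. Subtract these in pairs from positive parts, which is possible since $s\le w$. All parts are now even and sum to $w-s$. Halve them and apply induction. □

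LEMMA 4.5. *The assignment test can be run in time $(qm\tau)^{O(k|\Gamma|)}\log n$.*

PROOF. Let $g=2|\Gamma|$. After clearing denominators, the fairness constraints read
$$\sum_{u,c}z_{u,c}\,v_{u,c}\ge0$$
for vectors $v_{u,c}\in\mathbb Z^{gk}$. The vector $v_{u,c}$ vanishes outside the $g$ coordinates of the center $c$, and its entries have absolute value at most $q$. Hence $\|v_{u,c}\|_1\le gq$.

Cut each $w_u$ into bundles by Lemma 4.4. It is then equivalent to send each bundle of $u$, undivided, to a center of $A_u$. A bundle of size $2^i$ has *level* $i$. There are $H=\lfloor\log_2n\rfloor+1$ levels, and by (1) each has at most $M=2mk\tau^2$ bundles.

For an assignment of the bundles, let $V_i$ be the sum of the vectors $v_{u,c}$ over the bundles of level $i$. The assignment is fair exactly when $\sum_i2^iV_i\ge0$. Define *carries* coordinatewise by
$$y_0=0,\qquad y_{i+1}=\lfloor(y_i+V_i)/2\rfloor .$$
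Induction gives $y_i=\lfloor\sum_{j<i}2^{j-i}V_j\rfloor$. Therefore the assignment is fair exactly when $y_H\ge0$. Moreover, $\|y_i\|_1\le gqM+gk$.

Process the bundles by increasing level, maintaining the set of reachable *states*. A state is the current carry plus the vectors chosen so far at the current level. A bundle of $u$ adds $v_{u,c}$ for some $c\in A_u$. At the end of each level, every state is halved and rounded down. The test succeeds if some final state is nonnegative, and back pointers then recover $z$.

Every state has $\ell_1$ norm at most $2gqM+gk$. For an integer $\Lambda$, the number of vectors in $\mathbb Z^N$ of $\ell_1$ norm at most $\Lambda$ is at most
$$2^N\binom{\Lambda+N}{N}\le\big(2e(1+\Lambda/N)\big)^N .$$
So at any time there are at most
$$\big(4e(1+qM/k)\big)^{gk}\le(33\,qm\tau^2)^{2k|\Gamma|}$$
states. There are at most $MH$ bundles, each with at most $\tau$ choices, which gives the time bound. □

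Finally, we make the skeleton *sparse*. For each $L$, consider the bipartite graph of the pairs $(t,c)$ with $z(t,L,c)>0$. While it has a cycle, alternately add and subtract along the cycle until an entry vanishes. All row and column sums are preserved, and at most $m(|X|+k)$ entries remain nonzero.

### 4.3 Step 3: Final assignment

For each $x\in S$, pick a center $c$ with $z(f(\pi(x)),col(x),c)>0$, set $\phi(x)=c$, and decrement this entry. Exactly $w_u$ points draw on the entries of a pair $u$. Hence every center receives exactly the color combinations that the skeleton prescribes.

### 4.4 Putting all pieces together

THEOREM 4.6. *Algorithm 1 returns a fair clustering of radius at most $(1+\varepsilon)OPT$, with no violation. It is deterministic and does not need to know $D$. Its running time is $O(n(k\tau+|\Gamma|))+F$, where $\tau=(56/\varepsilon)^D$ and, according to the test used,*
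$$F=(2^m\tau)^{O(k)}\big(|\Gamma|\log(nq)\big)^{O(1)}\qquad\text{or}\qquad F=(qm\tau)^{O(k|\Gamma|)}\log n.$$

PROOF. Let $r_T$ be the optimal fair radius of the weighted set $T$. By Lemma 3.3(a), $r_T\le(1+2\eta)OPT$. The value $r_T$ is a distance between points of $T$, and $r_T\ge\rho(T)/2$ by Lemma 3.1. It is therefore a candidate in Step 2.

For $R=r_T$, Lemma 3.3(a) shows that some test succeeds. So Step 2 stops at some $R\le r_T$. Step 3 carries out Lemma 3.3(b) for the map $f\circ\pi$. Its output is fair and has radius at most
$$(1+2\eta)R+\eta R+\eta\,OPT\le(1+6\eta+6\eta^2)\,OPT\le(1+\varepsilon)\,OPT.$$

The time bounds follow from Lemmas 4.1, 4.3 and 4.5, since there are $\tau^{O(k)}$ tests. □

## 5 STREAMING ALGORITHM

The first pass keeps a weighted list $T$, in order of arrival, and a scale $r$, initially $0$. The procedure THIN$(r)$ scans the list in order. It retains a point if no previously retained point is within distance $r$. Otherwise it merges the point, with its weights, into the earliest such retained point.

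A new point $x$ is processed as follows.

1. If some point of $T$ is within distance $r$ of $x$, the earliest one becomes the proxy of $x$. Otherwise $x$ is appended to $T$ as its own proxy. The corresponding weight is incremented.
2. While $\rho(T)>0$ and $r\le\eta\rho(T)/8$, raise the scale and call THIN$(r)$. The very first raise sets $r$ to $r_0=\eta\rho(T)/4$, and every later raise doubles $r$.

The second pass needs the final proxy of each point, although the history of merges is not stored. The ordering rule in THIN makes this proxy recoverable.

THEOREM 5.1. *A fair clustering of radius at most $(1+\varepsilon)OPT$ can be output in two passes with $O(km(224/\varepsilon)^D)$ words of memory. No knowledge of $D$ or of the extreme pairwise distances is needed.*

PROOF. The first pass maintains three invariants.

- Pairwise distances in $T$ exceed $r$, by construction.
- Every point is within $2r$ of its current proxy. Indeed, a raise from $r$ to $r'\ge2r$ increases this bound to $2r+r'\le2r'$.
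- $2r\le\eta\,OPT$. Indeed, each raise gives $r\le\eta\rho(T)/4$, and Lemma 3.1 applies.

So the final list is a coreset. When the loop ends, either $\rho(T)=0$ or $\rho(T)<8r/\eta$. By Lemma 3.2, the list never has more than $k(32/\eta)^D+1$ points.

Between the passes we run Step 2, whose correctness holds for any coreset. To stay within the stated memory, each test enumerates the sparse skeletons one at a time. The faster tests of Section 4.2 may be used instead if their workspace is available. We keep $f$, the skeleton, $r_0$, and the final scale $r_1$.

The second pass replays the first. Let $T_x$ and $r_x$ be the list and the scale just after $x$ is processed. On a copy of $T_x$, run THIN at each of the scales $r_0,2r_0,\dots,r_1$ that exceeds $r_x$ (there are none if $r_1=0$). Follow the proxy of $x$ through the merges.

This yields the final proxy $\pi(x)$. In the actual first pass, the survivors of $T_x$ always form a prefix of the list. This prefix changes only in the calls to THIN, which occur at exactly these scales, and the action of THIN on a prefix does not depend on later points. Knowing $\pi(x)$, we assign $x$ as in Step 3. □

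## 6 MAPREDUCE ALGORITHM

Split $S$ evenly among $p$ workers.

1. In the first round, each worker runs Step 1 on its part.
2. In the second round, one worker collects the weighted sets and runs Step 2 on their union, in small space as in Section 5. For each pair $u$ of the skeleton, it divides the amounts $z_{u,c}$ greedily among the workers, so that each receives as much as it contributed to $w_u$.
3. In the third round, each worker receives its amounts and its part of $f$, and runs Step 3.

THEOREM 6.1. *This 3-round algorithm returns a fair clustering of radius at most $(1+\varepsilon)OPT$. It uses local memory $O(n/p+pkm(56/\varepsilon)^D)$ and linear aggregate memory.*

PROOF. Lemmas 3.1 and 3.2 apply to subsets of $S$. Hence each worker produces at most $k\tau$ points, with proxy distances at most $\eta\,OPT$. The union is therefore a coreset, and the proof of Theorem 4.6 applies.

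Each worker sends and receives $O(km\tau)$ words. Each nonzero weight or amount accounts for at least one input point, so the aggregate memory is $O(n)$. □

## 7 LOWER BOUNDS

In our hard instances each point is red or blue, and all $\alpha_\ell$ and $\beta_\ell$ equal $1/2$. The *surplus* of a set is its number of red points minus its number of blue points. A cluster with violation $\lambda$ has surplus in $[-2\lambda,2\lambda]$. We call the occupied locations *sites*.

A chain of balanced clusters can transmit a large integer. We use this to verify many constraints with few chains, so that almost all centers serve to encode variables.

### 7.1 Three tools

The first tool uses the familiar digit encoding from reductions to subset sum.

LEMMA 7.1. *Under ETH there are $\gamma_0>0$ and a decision problem with size parameter $N$ that has no $O(2^{\gamma_0N})$-time algorithm, with the following property. For any $h\le N$, an instance can be rewritten in polynomial time as a system*
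$$\sum_{i=1}^Na_{ij}y_i=b_j\quad(1\le j\le h),\qquad y\in\{0,1\}^N,\tag{2}$$
*with nonnegative integer data. Here $b_j\le\sum_ia_{ij}<\Lambda:=6^{\lceil N/h\rceil}$, and for each $i$ at most three $a_{ij}$ are nonzero.*

PROOF. By ETH and the sparsification lemma [12], there is $\gamma_1>0$ such that 3-SAT with $\mu$ clauses has no $O(2^{\gamma_1\mu})$-time algorithm.

For a variable with $o$ occurrences, create binary unknowns $u_1,\dots,u_{2o}$ with $u_i+u_{i+1}=1$. Represent its $i$-th occurrence by $u_{2i-1}$ if it is positive, and by $u_{2i}$ otherwise. For each clause, require that its literals and two fresh unknowns sum to $3$.

This system is equivalent to the formula. It has $N\le8\mu$ unknowns and at most $N$ equations. Each equation has at most five unknowns, and each unknown occurs in at most three equations.

Split the equations into $h$ groups of size at most $\lceil N/h\rceil$. Add the equations of each group with multipliers $1,6,6^2,\dots$. All digits lie in $\{0,\dots,5\}$, so the set of solutions is unchanged. Take $\gamma_0=\gamma_1/8$. □

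LEMMA 7.2. *Suppose some centers are the vertices of a tree, their clusters have total surplus $0$, and the positive surpluses sum to at most $Z$. Suppose each edge has its own site, within distance $1$ of both endpoints, holding $Z$ red and $Z$ blue points assigned to one endpoint. Then these points can be reassigned between the endpoints so that all these clusters have surplus $0$.*

PROOF. An edge splits the tree into two sides. Let $\xi$ be the initial surplus of the side that owns its site, so $|\xi|\le Z$. Hand $\xi$ red points, or $-\xi$ blue points, to the other endpoint. Once this is done for all edges, both sides of every edge have surplus $0$. Hence so does every vertex. □

LEMMA 7.3. *Let $t,\omega\ge1$ be integers. Consider a graph whose vertices are partitioned into cliques, called clouds, of size at most $(t+1)^\omega$. Each cloud has a position in $\mathbb Z^2$, at most $16$ clouds share a position, and adjacent vertices have positions at $\ell_\infty$ distance at most $1$. Then the vertices admit a metric of doubling dimension at most $2\omega+9$ in which adjacent vertices are at distance at most $1$, and all other pairs are at distance at least $1+1/t$.*

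PROOF. Identify each cloud with a subset of $\{0,1/t,\dots,1\}^\omega$ under the $\ell_\infty$ distance. Let $P(x,y)$ be the $\ell_\infty$ distance between the positions of $x$ and $y$. For $x,y$ in different clouds, put $d(x,y)=1$ if they are adjacent, and $d(x,y)=\max\{1+1/t,P(x,y)\}$ otherwise. In all cases,
$$P\le d\le\max\{1+1/t,\,P\}.$$

Take distinct $x,y,z$. If $x$ and $z$ lie in different clouds, then $d(x,y)+d(y,z)$ is at least $1+1/t$ and at least $P(x,z)$. If they share a cloud, then either $y$ lies there too or the sum is at least $2$. So the triangle inequality holds.

It remains to cover a ball of radius $r$ by sets of diameter at most $r/2$.

- If $r<1$, the ball lies in one cloud, and $4^\omega$ subcubes suffice.
- If $1\le r<4$, the ball meets at most $16\cdot49$ clouds, and $2^\omega$ subcubes suffice for each.
- If $r\ge4$, the positions lie in $16$ squares of side $r/2\ge2$, and each square gives one set.

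All three counts are at most $2^{2\omega+9}$. □

### 7.2 The exponent is optimal

THEOREM 7.4. *Under ETH there is $\gamma>0$ such that the following holds for all fixed $D\ge11$ and $\varepsilon,\delta\in(0,1)$. No algorithm running in time $(2/\varepsilon)^{\gamma Dk}n^{O(1)}$ finds a clustering of radius at most $(1+\varepsilon)OPT$ and violation $n^{1-\delta}$ on all red-blue instances of doubling dimension at most $D$.*

PROOF. Put $t=\lceil1/\varepsilon\rceil-1$, $\omega=\lfloor(D-9)/2\rfloor$ and $s=\lfloor\omega\log_2(t+1)\rfloor$. Then $1/t>\varepsilon$, $(t+1)^2\ge2/\varepsilon$ and $\omega\ge D/13$. Consequently
$$s\ge\frac{D}{52}\log_2(2/\varepsilon).\tag{3}$$

*Blocks.* Take system (2) with $N$ large and $h=\lceil N^{1/5}\rceil$. List the 3-subsets of $\{1,\dots,h\}$ as $J_1,\dots,J_H$, where $H\le h^3$. Associate each unknown with a set $J_u$ that contains all equations in which it occurs. Split the unknowns associated with $J_u$ into the least number $n_u$ of *blocks* of size at most $s$. The number of blocks is $G\le N/s+h^3$.

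For a block $g$, an assignment $\sigma\in\{0,1\}^g$ and $j\ge1$, let $a_{gj}(\sigma)=\sum_{i\in g}a_{ij}\sigma_i$. Define also the nonnegative numbers
$$a_{g0}(\sigma)=h\Lambda-\sum_{j\ge1}a_{gj}(\sigma),\qquad b_0=Gh\Lambda-\sum_{j\ge1}b_j .$$
For assignments $(\sigma_g)_g$, consider the inequalities
$$\sum_ga_{gj}(\sigma_g)\ge b_j\qquad(0\le j\le h).\tag{4}$$
Summed over $j$, both sides equal $Gh\Lambda$. So (4) forces equality for all $j$, and it is equivalent to (2).

*Buses.* We build a graph of sites. Let $W$ be an integer fixed later, and let $Z=WGh\Lambda$.

For $0\le j\le h$, *bus* $j$ is a tree drawn on $\mathbb Z^2$. It consists of the horizontal path from $(1,-j)$ to $(H,-j)$, and of the vertical path from $(u,-j)$ to $(u,n_u)$ for each $u$ with $j\in J_u\cup\{0\}$.

Each vertex of the tree is a site, called a *hub*, with $Z$ red and $Z$ blue points. Hubs are adjacent along tree edges only. Different buses have different hubs, even where their positions coincide. Each hub is adjacent to a private *leaf* with one red and one blue point. One hub of bus $j$ has $Wb_j$ additional blue points.

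*Block gadgets.* Place the blocks of $J_u$ at $(u,1),\dots,(u,n_u)$. At the position of block $g$, create:

- a *pile* with $Wh\Lambda$ red points;
- for each $\sigma$, a *selector* $(g,\sigma)$ with one red and one blue point, adjacent to the pile;
- for each $j\in J_u\cup\{0\}$ and each $\sigma$ with $a_{gj}(\sigma)>0$, a *port* $(g,j,\sigma)$ with $Wa_{gj}(\sigma)$ points of each color, adjacent to the selector $(g,\sigma)$ and to the hub of bus $j$ at this position.

The selectors of a block form a cloud, and so do the ports with the same $g$ and $j$. Clouds are cliques. Every other site is a cloud by itself.

A position holds at most five hubs, five leaves and six further clouds. Clouds have size at most $2^s\le(t+1)^\omega$. Lemma 7.3 therefore gives a metric of doubling dimension at most $D$ in which nonadjacent sites are more than $1+\varepsilon$ apart. The total surplus is $0$, so a fair clustering exists.

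Let $k$ be the number of hubs plus $G$. Then $k=5G+O(h^4)\le6N/s$ for large $N$.

Let $n_1=2^{O(N^{4/5})}$ be the number of points when $W=1$. Choose $W=(4kn_1)^{\lceil1/\delta\rceil}$. Then $n\le Wn_1=2^{o(N)}$, and
$$W>3k\,n^{1-\delta}.\tag{5}$$

*If (2) has a solution $(\sigma_g)_g$, then $OPT\le1$.* Open a center at every hub and at every selector $(g,\sigma_g)$. This selector receives the pile, all selectors of its block, and the blue points of its own ports. Those blue points number $Wh\Lambda$, so its cluster is balanced.

Send the remaining points of ports and leaves to the adjacent hub, and let each hub keep its own points. The clusters of bus $j$ have total surplus $W\sum_ga_{gj}(\sigma_g)-Wb_j=0$, and their positive surpluses sum to at most $Z$. Root the bus, and associate each edge with the site of its child endpoint. Lemma 7.2 now balances all clusters.

*A clustering of radius at most $1+\varepsilon$ and violation $n^{1-\delta}$ yields a solution of (2).* Points are assigned only to their own site or an adjacent one. The closed neighborhoods of the leaves and piles are $k$ disjoint sets, and each must contain a center. So each contains exactly one, and no center lies at a port. Let $\sigma_g$ label the selector that holds the center of block $g$. If that center is at the pile, choose $\sigma_g$ arbitrarily.

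The hubs, leaves and ports of bus $j$ have total surplus $-Wb_j$. The centers at its hubs and leaves receive only points of these sites. They receive all such points, except possibly some from the ports $(g,j,\sigma_g)$. Their total surplus is therefore at most
$$-Wb_j+W\sum_ga_{gj}(\sigma_g).$$
By (5), it is also at least $-2kn^{1-\delta}>-W$. Integrality gives (4).

An algorithm as in the statement would thus decide (2). By (3), it would take time
$$2^{52\gamma sk}\,2^{o(N)}\le2^{312\gamma N+o(N)}.$$
For $\gamma=\gamma_0/400$, this contradicts Lemma 7.1. □

Coincident points are not essential. Each site can be replaced by distinct points of a segment of length $1/(2t)$, keeping all distances between different sites. Neither the argument nor the dimension bound changes.

On these instances $q=m=|\Gamma|=2$. So the second bound of Theorem 4.6, which does not rely on [19], matches Theorem 7.4 up to the constant in the exponent.

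### 7.3 The plane, and the threshold at ratio 2

The next two results are proved in Appendices A and B.

THEOREM 7.5. *Fix $\delta\in(0,1)$ and a ratio smaller than $\sqrt2$. Under ETH, no $2^{o(k)}n^{O(1)}$-time algorithm attains this ratio with violation $n^{1-\delta}$ on red-blue instances in the Euclidean plane. In the $\ell_1$ plane, the same holds for every ratio smaller than $2$.*

THEOREM 7.6. *Fix $D\ge2$ and $\varepsilon\in(0,1]$. For any set of colors, a clustering of radius at most $(2+\varepsilon)OPT$ and violation $4\Delta+3$ can be found in time $2^{O(k^{1-1/D})}$ plus a polynomial in the input size.*

## REFERENCES

[1] S. Bandyapadhyay, F. V. Fomin, K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. ICALP 2021.

[2] S. Bandyapadhyay, Z. Friggstad, R. Mousavi. Parameterized approximation algorithms for $k$-center clustering and variants. arXiv:2112.10195.

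[3] S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS 2019.

[4] I. Bercea et al. On the cost of essentially fair clusterings. APPROX 2019.

[5] M. Ceccarello, A. Pietracaprina, G. Pucci. Fast and accurate fair $k$-center clustering in doubling metrics. WWW 2024.

[6] M. Charikar, C. Chekuri, T. Feder, R. Motwani. Incremental clustering and dynamic information retrieval. STOC 1997.

[7] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NIPS 2017.

[8] T. Feder, D. Greene. Optimal algorithms for approximate clustering. STOC 1988.

[9] T. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci., 1985.

[10] D. Goyal, R. Jaiswal. Tight FPT approximation for constrained $k$-center and $k$-supplier. arXiv:2110.14242.

[11] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. SIAM J. Comput., 2006.

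[12] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 2001.

[13] K. Jansen, K. Kahler, L. Pirotton, M. Tutas. New algorithm for combinatorial $n$-folds and applications. arXiv:2409.04212.

[14] K. Jansen, L. Rohwedder. On integer programming and convolution. ITCS 2019.

[15] R. Kannan. Minkowski's convex body theorem and integer programming. Math. Oper. Res., 1987.

[16] R. Kar, D. Roy, A. Sahu. Subexponential parameterized approximation for group-fair Euclidean $k$-center. arXiv:2610.20250.

[17] X. Wu, Q. Feng, Z. Huang, J. Xu, J. Wang. New algorithms for distributed fair $k$-center clustering: almost accurate as sequential algorithms. AAMAS 2024.

[18] Wu et al. IJCAI-ECAI 2026. Results quoted as reported in [16], where the paper is cited as WLLF26.

[19] Integer programming in deterministic singly exponential time. arXiv:2612.22721.

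## A PROOF OF THEOREM 7.5

Take system (2) with a constant $h$. For each $K\in\{0,\dots,N\}$ we build one instance, after adding two copies of the equation $\sum_iy_i=K$, indexed $j=0$ and $j=h+1$. Write $A_j=\sum_ia_{ij}$, $J=h+2$ and $Z=W\sum_jA_j$.

**Sites.** All sites lie in $\mathbb Z^2$. For $1\le i\le N$, *column* $i$ consists of the sites $(4i,v)$ with $0\le v\le6J+1$. For $0\le j\le J$, *bus* $j$ consists of:

- the *hubs* $(4i+2,6j)$ and $(4i+2,6j+1)$, for $0\le i\le N$;
- the *leaves* $(4i+2,6j-1)$ and $(4i+2,6j+2)$, for $0\le i\le N$;
- the *links* $(4i\pm1,6j)$ and $(4i\pm1,6j+1)$, for $1\le i\le N$.

**Points.** Column sites and leaves hold one point of each color. Hubs and links hold $Z$ points of each color. For each $0\le j\le h+1$ we add:

- for every $i$, $Wa_{ij}$ red points at each of $(4i,6j+2)$ and $(4i,6j+5)$, and $Wa_{ij}$ blue points at $(4i,6j+3)$;
- $Wb_j$ blue points at $(2,6j)$, and $W(A_j-b_j)$ blue points at $(2,6j+6)$.

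The points added for each $j$ have surplus $0$. Let $k$ be the number of leaves plus $N(2J+1)$, so $k=O(hN)$. Define $n_1$ and $W$ as in the proof of Theorem 7.4, so that (5) holds.

**A solution $y$ gives $OPT\le1$.** Open centers at all hubs and at the sites $(4i,3r+y_i)$, for $0\le r\le2J$. Each column site goes to the unique column center within distance $1$. Hubs keep their own points and receive the adjacent links and leaves.

The column clusters with odd $r$ are balanced. The column clusters with $r=2j$ have total surplus
$$W\sum_ia_{ij}y_i+W\sum_ia_{i,j-1}(1-y_i)=Wb_j+W(A_{j-1}-b_{j-1}),$$
where terms with an index out of range are zero. This cancels the surplus of the hubs of bus $j$.

Form a tree on these column centers and hubs. Join each vertical pair of hubs, and join each column center to the nearest hub on either side at its height. Each edge has its own hub or link site, so Lemma 7.2 balances all clusters.

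**A good clustering gives a solution.** Suppose the radius is below $\sqrt2$ (below $2$ in $\ell_1$) and the violation is $\lambda=n^{1-\delta}$. Then points are assigned only to their own site or to a grid neighbor.

Each leaf needs a center at itself or at its hub. Each column has $6J+2$ sites, so it needs $2J+1$ centers on the column or its links. These regions are disjoint, so they exhaust the budget. A link covers only one column site, so a center at a link would leave at most $6J+1$ sites of its column covered. Hence all $2J+1$ centers lie on the column.

The lowest of them has height at most $1$, the highest has height at least $6J$, and consecutive heights differ by at most $3$. So the heights are $3r+y_{i,r}$, with
$$1\ge y_{i,0}\ge y_{i,1}\ge\dots\ge y_{i,2J}\ge0.$$

Fix $0\le j\le h+1$ and consider the clusters whose centers have height at most $6j+2$. They contain all points of height at most $6j+1$ and all leaves of height $6j+2$. These points have surplus $-Wb_j$.

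The only other points in these clusters come from the sites $(4i,6j+2)$. Such a site contributes all its points if $y_{i,2j+1}=1$, and none if $y_{i,2j}=0$. Otherwise its contribution has surplus in $[-1,Wa_{ij}+1]$. Since $W>2\lambda k+N$ by (5), integrality gives
$$\sum_ia_{ij}\,y_{i,2j+1}\le b_j\le\sum_ia_{ij}\,y_{i,2j}.\tag{6}$$

The cases $j=0$ and $j=h+1$ give $\sum_iy_{i,1}\le K\le\sum_iy_{i,2h+2}$. By monotonicity, $y_{i,1}=\dots=y_{i,2h+2}$ for every $i$. By (6), these common values solve (2).

**Running time.** For constant $h$ we have $k=O(N)$ and $n\le 2^{O(N/(\delta h))}N^{O(1)}$, where the constant in $O(N/(\delta h))$ is absolute. Running a $2^{o(k)}n^c$-time algorithm on all $N+1$ instances would decide (2) in time $2^{O(cN/(\delta h))+o(N)}$. For large enough $h$, this contradicts Lemma 7.1. □

## B PROOF OF THEOREM 7.6

We first compute $k$ centers that cover $S$ with radius $(1+\varepsilon)OPT_{unf}$, by running Algorithm 1 without fairness constraints. Step 2 then asks whether $X$ has a dominating set of size at most $k$, where points within distance $R'=(1+2\eta)R$ are adjacent. The case $R=0$ is trivial.

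For $R>0$ we solve a more general problem recursively. Given clients and candidates inside a set $Y\subseteq X$ of size $\nu$, find the fewest candidates that dominate the clients. Instances of constant size are solved directly. Constants may depend on $D$ and $\varepsilon$.

Let $\kappa=8^D$. Choose $p\in Y$ and $r$, with $r$ minimum, such that $|B(p,r)\cap Y|\ge\nu/(2\kappa)$. Pairwise distances in $Y$ exceed $\eta R$, so Lemma 3.2 gives $r=\Omega(R\nu^{1/D})$.

The ball $B(p,2r)$ is covered by at most $\kappa$ balls of radius $r/4$. Each of them that meets $Y$ lies in a ball of radius $r/2$ centered in $Y$. By the minimality of $r$, we get $|B(p,2r)\cap Y|<\nu/2$.

There are $\Omega(\nu^{1/D})$ disjoint rings $\{x:a<d(p,x)\le a+2R'\}$ with $r\le a\le2r-2R'$. One of them contains $O(\nu^{1-1/D})$ points of $Y$. Split $Y$ according to whether $d(p,x)\le a+R'$. Each side has at most $(1-1/(2\kappa))\nu$ points, and every edge between the sides has both endpoints in the ring.

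Try every subset of the candidates in the ring. For each, delete the clients it dominates and all candidates of the ring, and solve the two sides independently. The time $\mathcal T$ satisfies
$$\mathcal T(\nu)\le2^{O(\nu^{1-1/D})}\,\mathcal T\big((1-1/(2\kappa))\nu\big).$$
The exponents form a geometric series, so $\mathcal T(\nu)=2^{O(\nu^{1-1/D})}$. Since $|X|=O(k)$, we obtain the centers $C$ within the stated time.

The rest is the argument of Bera et al. [3]. Move each optimal fair cluster to the point of $C$ nearest to its center. By Fact 1, this gives a fair assignment to $C$ of radius at most $(2+\varepsilon)OPT$.

By linear programming, find the least radius at which a fractional fair assignment to $C$ exists. The rounding theorem of [3] turns such an assignment, in polynomial time, into an integral one with no larger radius and violation $4\Delta+3$. □
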